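# The Largest Admissible Mesh in Discretized Successive Convex Relaxation and Lovász–Schrijver Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Tunçel made successive SDP and LP relaxation methods implementable by drawing the normals of supporting inequalities from a sufficiently fine net. The net covers either the unit sphere or a cap around the objective direction. We ask how coarse an arbitrary net may be, for problems in the cube $[0,1]^n$. For 0-1 problems the methods are discretized Lovász–Schrijver procedures, and the answer is exact.

- *Let $n\ge2$. All nets of the sphere with angular mesh $\theta$ detect the infeasibility of all infeasible 0-1 problems if and only if $\sin\theta<1/\sqrt n$. If $\sin\theta$ is below this threshold by a fixed factor, unsatisfiable formulas of bounded clause length are refuted in $O(n)$ iterations. At the threshold, the methods may make no progress at all.*

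For optimization we determine the worst-case dependence on the dimension, the accuracy and the radius of the cap.

- *For a cap of angular radius $\varphi$ and small $\epsilon$, the largest mesh that guarantees accuracy $\epsilon$ is $\ell\min\{\epsilon/n,\varphi/\sqrt n\}$, up to absolute constants. For normalized quadratic problems with $n\ge3$ and feasibility tolerance $\epsilon$, we have $\ell=\epsilon$ if the net inequalities are multiplied only by variable bounds, and $\ell=\sqrt\epsilon$ if they are also multiplied by one another. For mixed 0-1 problems with no product of two continuous variables and large $n$, we have $\ell=1$.*

All these statements hold both with and without the semidefinite constraint.

**Key words** Nonconvex Quadratic Optimization, Successive Convex Relaxation, Lift-and-Project, Discretization, Spherical Net

## 1 Introduction.

We study the quadratic optimization problem (QOP)

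$$\text{maximize } c^Tx \quad\text{subject to } x\in F\equiv\{x\in C_0: p(x)\le0\ (\forall p\in\mathcal P_F)\}, \tag{1}$$

where $C_0\subseteq[0,1]^n$ is compact and convex and $\mathcal P_F$ is a finite set of quadratic functions.

Kojima and Tunçel [10] extended the lift-and-project procedures of Lovász and Schrijver [12] to such problems. Their SSDP and SSILP Relaxation Methods repeatedly multiply valid inequalities of the current relaxation and linearize the products. The first method adds a semidefinite constraint and the second does not. In [11] they restricted the normals of these inequalities to a net of the unit sphere (discretization), or to a net of a cap around $c$ (localization). They proved that for each problem and each accuracy, all sufficiently fine nets succeed. Their mesh comes from a compactness argument, and they remark in Section 8(A) of [11] that the largest mesh that works appears hard to characterize.

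The closest subsequent work concerns the number of iterations. Kojima and Takeda [9] bounded it for the conceptual methods. Tunçel and Xu [13] obtained bounds within a factor of four of these for the discretized methods. We know of no earlier result that determines the admissible mesh, even up to a constant factor.

For 0-1 problems there is a sharper question. When all normals are allowed, the methods coincide with the Lovász–Schrijver procedures [11, Theorem 7.6], which refute every infeasible problem. *Is there one mesh, depending only on $n$, at which this completeness survives discretization, and what is it?* This is not a matter of continuity, since the facet normals of 0-1 polytopes can be exponentially close to one another.

Theorem 3.5 shows that completeness holds for all nets of angular mesh $\theta$ exactly when

$$\theta<\arcsin(1/\sqrt n).$$

Theorems 3.2 and 3.3 then treat optimization over a cap of angular radius $\varphi$. They give the largest mesh that guarantees a small accuracy $\epsilon$, in the worst case and up to absolute constants. The precise assumptions are in Section 3.

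| Problem | Products used | Largest mesh |
|---|---|---|
| normalized QOP, $n\ge3$ | bounds × net | $\min\{\epsilon^2/n,\ \epsilon\varphi/\sqrt n\}$ |
| normalized QOP, $n\ge3$ | also net × net | $\min\{\epsilon^{3/2}/n,\ \sqrt\epsilon\,\varphi/\sqrt n\}$ |
| mixed 0-1, $n$ large | either | $\min\{\epsilon/n,\ \varphi/\sqrt n\}$ |

Thus additional linear products change the exponent of $\epsilon$, while the semidefinite constraint changes neither the exponent nor the 0-1 threshold.

Several ingredients are classical. The splitting of a point in Lemma 4.1 goes back to [12, Lemma 1.3]. Touching a relaxation by a ball is the device of [10, 11]. We touch the outer polyhedron instead, and measure one of its faces. The use of a farthest point is modeled on Bang's lemma [1] and its spherical application in [8], and the sliding of a cap on Alexandrov's maximum principle. The polytope in Section 7.2 is the standard example of [3, 4, 7]. Lemma 4.3 adapts Gilbert's greedy construction of codes [6].

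Section 2 fixes notation and Section 3 states the results. Section 4 contains three lemmas. The two optimization theorems are proved in Sections 5 and 6, and the 0-1 threshold in Section 7.

## 2 Notation, Symbols and Conditions.

The norm $\|\cdot\|$ is Euclidean, $\overline D$ is the unit sphere, and $D_I=\{\pm e_1,\dots,\pm e_n\}$. For $0<\varphi\le\pi$, let $\Gamma(c,\varphi)$ be the set of unit vectors within angle $\varphi$ of $c$. Thus $\Gamma(c,\pi)=\overline D$.

A finite set $D_1\subseteq\overline D$ is a *$\theta$-net* of $\Gamma\subseteq\overline D$ if every vector of $\Gamma$ is within angle $\theta$ of a vector of $D_1$. We always assume $0<\theta<\pi/2$. The parameters of [11] are the chord lengths $\delta=2\sin(\theta/2)$ and $\kappa=2\sin(\varphi/2)$.

We write each $p\in\mathcal P_F$ as $p(x)=\gamma+2q^Tx+x^TQx$ with $Q$ symmetric, and use $\bullet$ for the trace inner product. For a nonempty compact convex set $C$ and for $\psi\ge0$, put

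$$\begin{aligned}
\alpha(C,d)&\equiv\max\{d^Tx:x\in C\},\\
s(C,d,x)&\equiv\alpha(C,d)-d^Tx,\\
P(C)&\equiv\{y\in R^n: s(C,d,y)\ge0\ (\forall d\in D_1)\},\\
\zeta^*(\psi)&\equiv\max\{c^Tx:x\in C_0,\ p(x)\le\psi\ (\forall p\in\mathcal P_F)\}.
\end{aligned}$$

A maximum over the empty set is $-\infty$. The following is assumed throughout.

**Condition 2.1** We have $n\ge2$ and $\|c\|=1$. The set $\mathcal P_F$ is finite, and $C_0$ is a nonempty compact convex subset of $[0,1]^n$.

We call QOP (1) *normalized* if $\sum_i\|Qe_i\|\le1$ for every $p\in\mathcal P_F$. This can always be arranged by scaling the constraints.

We call it a *mixed 0-1 problem* if there is an index set $I$ with two properties:

- $\mathcal P_F$ contains $\pm x_i(1-x_i)$ for every $i\in I$;
- $Q_{jk}=0$ for every $p\in\mathcal P_F$ and all $j,k\notin I$.

It is a *0-1 problem* if $I=\{1,\dots,n\}$.

## 3 Main Results.

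We state Algorithms 3.1 and 3.2 of [11] together, writing $Z=X-xx^T$ for their matrix variable.

**Algorithm 3.1**

Step 0: Fix finite sets $D_0,D_1\subseteq\overline D$ with $D_0\supseteq D_I$. Put $k=0$.

Step 1: Put $\zeta_k=\max\{c^Tx:x\in C_k\}$. If $C_k=\emptyset$, stop and regard all later iterates as empty.

Step 2: Let $C_{k+1}$ consist of those $x\in C_0$ for which some symmetric matrix $Z$ satisfies

$$p(x)+Q\bullet Z\le0\quad(\forall p\in\mathcal P_F), \tag{2}$$

$$s(C_k,d,x)\ge0\quad(\forall d\in D_0), \tag{3}$$

$$s(C_k,d,x)\,s(C_k,d',x)+d^TZd'\ge0\quad(\forall d\in D_0,\ \forall d'\in D_1). \tag{4}$$

In the SSDP version, $Z$ must also be positive semidefinite. Increase $k$ by one and return to Step 1.

We call $Z$ a *certificate* for $x$. The sets $C_k$ are compact and convex, and $F\subseteq C_{k+1}\subseteq C_k$ [11, Lemmas 4.1 and 4.2]. Our positive results never use semidefiniteness, and the certificates in our counterexamples are all positive semidefinite. Every statement below therefore applies to both versions.

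For $\epsilon>0$ we distinguish three cases, and associate two numbers $\ell$ and $\psi$ with each.

- **Case I.** The problem is normalized, $D_0=D_I$ and $\epsilon\le1$. Put $\ell=\psi=\epsilon$.
- **Case II.** The problem is normalized, $D_0=D_I\cup D_1$ and $\epsilon\le1$. Put $\ell=\sqrt\epsilon$ and $\psi=\epsilon$.
- **Case III.** The problem is mixed 0-1, and $D_0$ is $D_I$ or $D_I\cup D_1$. Put $\ell=1$ and $\psi=0$.

The algorithm is *$\epsilon$-accurate* if $\zeta_k\le\zeta^*(\psi)+\epsilon$ for some $k$. When $\zeta^*(\psi)=-\infty$, this means that some $C_k$ is empty.

**Theorem 3.2** *Let $D_1$ be a $\theta$-net of $\Gamma(c,\varphi)$, and put $\bar\varphi=\min\{\varphi,\pi/4\}$. In each of Cases I–III, Algorithm 3.1 is $\epsilon$-accurate if*

$$\sin\theta<\ell\,\min\left\{\frac{2\epsilon}{n+1},\ \frac{\sin\bar\varphi}{\sqrt n+2}\right\}. \tag{5}$$

**Theorem 3.3** *There are absolute positive constants $\epsilon_0,n_0,M$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $0<\varphi\le\pi$. Let $n\ge3$ in Cases I and II, and $n\ge n_0$ in Case III. In each case there are a problem whose set $C_0$ is a polytope, and a $\theta$-net $D_1\ni c$ of $\Gamma(c,\varphi)$ with*

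$$\theta\le M\ell\,\min\{\epsilon/n,\ \varphi/\sqrt n\},$$

*for which Algorithm 3.1 is not $\epsilon$-accurate.*

**Corollary 3.4** *Fix a case, and let $n,\epsilon,\varphi$ be as in Theorem 3.3. Let $\theta^*$ be the supremum of those $\theta$ for which the algorithm is $\epsilon$-accurate for all problems of that case and all $\theta$-nets of $\Gamma(c,\varphi)$. Then $\theta^*$ lies between two absolute positive multiples of $\ell\min\{\epsilon/n,\varphi/\sqrt n\}$.*

Proof: A $\theta$-net is a $\theta'$-net for every $\theta'>\theta$, and $\sin\bar\varphi\ge\varphi/(\pi\sqrt2)$. Apply the two theorems. ∎

For infeasible 0-1 problems we can give the exact constant.

**Theorem 3.5** *Put $\theta_n=\arcsin(1/\sqrt n)$.*

*(i) Let $\theta<\theta_n$, so that $\eta\equiv1-(n-1)\tan^2\theta>0$. Let $D_1$ be any $\theta$-net of $\overline D$, and let (1) be a 0-1 problem with $F=\emptyset$. Then either $C_1=\emptyset$, or the $\ell_\infty$-distance $\lambda$ between $C_1$ and $\{0,1\}^n$ is positive and*

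$$C_k=\emptyset\qquad\text{for all } k\ge\frac{27n}{\lambda\eta^2}.$$

*(ii) There are a $\theta_n$-net $D_1$ of $\overline D$ and a 0-1 problem with $F=\emptyset$ such that $C_k=C_0\ne\emptyset$ for all $k$. This holds both for $D_0=D_I$ and for $D_0=D_I\cup D_1$.*

**Corollary 3.6** *Let $0<\varphi\le\pi/4$ and $D_0=D_I$. If $\sin\theta<\sin\varphi/(\sqrt n+2)$, then every $\theta$-net of $\Gamma(c,\varphi)$ detects the infeasibility of every infeasible mixed 0-1 problem. If $c=e_n$ and $\sin\theta>\sin\varphi/\sqrt{n-1}$, then some $\theta$-net of $\Gamma(c,\varphi)$ fails to do so on a 0-1 problem.*

**Remark 3.7** Let $C_0$ be the usual linear relaxation of an unsatisfiable formula with at most $w$ literals per clause. Every 0-1 point falsifies a clause, and at any point of $C_0$ some literal of that clause has value at least $1/w$. Hence $\lambda\ge1/w$.

If $\sin\theta\le a/\sqrt n$ for a fixed $a<1$, then $\eta\ge1-a^2$, and Theorem 3.5 gives $O(wn)$ iterations. For bounded $w$, even the undiscretized procedures can need linearly many [2].

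## 4 Lemmas.

### 4.1 Outline of the Proofs.

A point of $C_{k+1}$ splits into two points of the outer polyhedron $P(C_k)$, whose distance measures its certificate (Lemma 4.1). In the limit, a point on a face of the outer polyhedron must split within that face. The net contains the normal of a small face (Lemma 4.2), so some point of the limit is nearly feasible. This gives Theorem 3.2. A quantitative form of the argument gives Theorem 3.5(i).

For Theorem 3.3 we place points on a paraboloid, far enough apart that each has room to split. The difficulty lies at the boundary of the cube, where the normal cones must also be matched. Lemma 4.3 supplies suitable points.

### 4.2 Splitting and Small Faces.

**Lemma 4.1** *Let $C\subseteq[0,1]^n$ be nonempty, compact and convex. Suppose that $x\in[0,1]^n$ and $Z$ satisfy (3) and (4) with $C$ in place of $C_k$. Then $x\in P(C)$ and*

$$-(1-x_i)\,s(C,d,x)\le d^TZe_i\le x_i\,s(C,d,x)\quad(\forall d\in D_1,\ \forall i). \tag{6}$$

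*If $0<x_i<1$, then the points*

$$y^0=x-\frac{Ze_i}{1-x_i},\qquad y^1=x+\frac{Ze_i}{x_i} \tag{7}$$

*belong to $P(C)$, and $x=(1-x_i)y^0+x_iy^1$. If $x_i\in\{0,1\}$, then $P(C)$ contains the ray from $x$ in one of the directions $\pm Ze_i$.*

Proof: Let $d\in D_1$. Adding (4) for the pairs $(e_i,d)$ and $(-e_i,d)$ gives

$$\big(\alpha(C,e_i)+\alpha(C,-e_i)\big)\,s(C,d,x)\ge0.$$

Unless $C$ is a single point, the first factor is positive for some $i$. If $C$ is a single point, then (3) forces $x$ to be that point. In either case $s(C,d,x)\ge0$.

Now (6) follows from the same two inequalities, because $s(C,e_i,x)\le1-x_i$ and $s(C,-e_i,x)\le x_i$. The remaining assertions are immediate from (6). ∎

**Lemma 4.2** *Let $C\subseteq[0,1]^n$ be nonempty, compact and convex. Let $0<\varphi\le\pi/4$, and let $D_1$ be a $\theta$-net of $\Gamma(c,\varphi)$. Suppose that $L>0$ and $(\sqrt n+2L)\sin\theta<L\sin\varphi$. Then there is $d\in D_1$ such that the face*

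$$G=\{y\in P(C):d^Ty=\alpha(C,d)\}$$

*has diameter at most $L$, and*

$$\alpha(C,c)-c^Tx\le\frac{(n+L^2)\sin\theta}{2L}\qquad(\forall x\in C\cap G). \tag{8}$$

Proof: Put $\rho=L/(2\sin\theta)$. The hypothesis gives $\rho\sin\varphi>\sqrt n/2+L$. It also gives $\sin\theta<\frac12\sin\varphi$, so $\theta<\pi/8$.

Move the origin to the center of the cube, and write $y_\perp=y-(c^Ty)c$. Let

$$P'=\{y\in P(C):\|y_\perp\|\le\rho\sin\varphi\}\supseteq C.$$

Some vector of $D_1$ has positive inner product with $c$, so $c^Ty$ is bounded above on $P'$. Therefore $c^Ty-\sqrt{\rho^2-\|y_\perp\|^2}$ attains its maximum over $P'$ at some point $y^*$. Move the origin parallel to $c$ so that this maximum is zero. Then every $y\in P'$ has the form

$$y=\rho w-\tau c,\qquad w\in\Gamma(c,\varphi),\quad\tau\ge0,$$

and $y^*=\rho w^*$ with $w^*\in\Gamma(c,\varphi)$. Choose $d\in D_1$ within angle $\theta$ of $w^*$. Then $h\equiv\alpha(C,d)\ge d^Ty^*\ge\rho\cos\theta$.

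Let $y=\rho w-\tau c\in G\cap P'$. We have $\rho\cos\theta\le d^Ty\le\rho-\tau d^Tc$ and $d^Tc\ge\cos(3\pi/8)$. Hence

$$\tau\le\rho\,\frac{1-\cos(\pi/8)}{\cos(3\pi/8)}<\frac\rho2<\rho\,c^Tw.$$

It follows that $c^Ty>0$ and $\|y\|^2=\rho^2-2\tau\rho\,c^Tw+\tau^2\le\rho^2$. Consequently

$$\|y-hd\|^2=\|y\|^2-h^2\le\rho^2\sin^2\theta=L^2/4,$$

so $G\cap P'$ has diameter at most $L$.

The set $C\cap G$ is nonempty, and each of its points $x$ satisfies $\|x_\perp\|\le\sqrt n/2$. Thus $x$ is at distance greater than $L$ from the boundary of the cylinder that defines $P'$. Since $G$ is convex, this forces $G\subseteq P'$.

Finally, $\alpha(C,c)\le\rho$, $0<c^Tx\le\rho$, and $(c^Tx)^2=\|x\|^2-\|x_\perp\|^2\ge\rho^2\cos^2\theta-n/4$. Therefore

$$\alpha(C,c)-c^Tx\le\frac{\rho^2-(c^Tx)^2}{\rho}\le\frac{L^2+n}{4\rho},$$

which is (8). ∎

### 4.3 Separated Sets That Respect the Faces of a Cube.

**Lemma 4.3** *Let $m\ge1$ and $0<6000r\le\sqrt m$. Put $R=600r$, and let $o$ be the center of $[0,1]^m$. There is a finite set $S\subseteq[0,1]^m$ with the following properties.*

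*(i) $o\in S$, and $\|a-o\|^2\le m/8$ for all $a\in S$.*

*(ii) Distinct points of $S$ are at distance at least $2r$.*

*(iii) If $z\in[0,1]^m$ and $\|z-o\|\le\sqrt m/4$, then the smallest face of the cube containing $z$ contains some $a\in S$ with $\|a-z\|\le2R$.*

Proof: Let $B$ be the closed ball of radius $\sqrt m/4$ about $o$. A face of dimension $j$ is at distance $\frac12\sqrt{m-j}$ from $o$, so every face meeting $B$ has $j\ge3m/4$. For each such face $H$, choose a maximal set $T_H\subseteq H\cap B$ whose points are at mutual distance at least $R$. For the cube itself, choose this set to contain $o$.

We go through the pairs $(H,z)$ with $z\in T_H$. To each we assign a point $a\in H$ with $\|a-z\|\le R$, at distance at least $2r$ from all earlier points. The first pair is $([0,1]^m,o)$, and it receives $a=o$.

To see that a choice is always possible, let $j=\dim H$. Since $R\le\sqrt m/10\le\sqrt j$, the candidates include the set $z+(R/\sqrt j)(H-z)$. Its $j$-dimensional volume is $(600r/\sqrt j)^j$.

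An earlier point can exclude a candidate only if it comes from a pair $(H',z')$ with $\|z'-z\|\le3R$. There are at most $3^m$ faces, and a volume comparison gives at most $7^m$ such points $z'$ in each $T_{H'}$. So at most $21^m\le58^j$ earlier points matter. Each excludes at most the volume of a $j$-dimensional ball of radius $2r$, which is at most

$$\big(2r\sqrt{2\pi e/j}\big)^j\le(9r/\sqrt j)^j.$$

Since $58\cdot9<600$, a candidate remains.

Let $S$ be the set of assigned points. Property (ii) holds by construction, and (iii) follows from the maximality of $T_H$. Property (i) follows from $(1/4+1/10)^2<1/8$. ∎

## 5 Proof of Theorem 3.2.

(i) A net of a cap is also a net of any smaller concentric cap, so we may assume $\varphi\le\pi/4$. Put $C=\bigcap_kC_k$. If $C$ is empty, then so is some $C_k$, and we are done. Otherwise, compactness gives $\alpha(C_k,d)\downarrow\alpha(C,d)$ for every $d$.

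Choose $L<\ell$ so that (5) remains true with $L$ in place of $\ell$. Since $L<1$, Lemma 4.2 applies. It gives $d\in D_1$, a face $G$ of diameter at most $L$, and a point $x\in C\cap G$ with

$$\lim_{k\to\infty}\zeta_k=\alpha(C,c)<c^Tx+\epsilon.$$

It remains to show that $p(x)\le\psi$ for every $p\in\mathcal P_F$.

(ii) The face $G$ is nonempty and contains no line, so $D_1$ spans $R^n$. Let $Z_k$ be a certificate for $x\in C_{k+1}$. By (6),

$$|d'^TZ_ke_i|\le s(C_0,d',x)\qquad(\forall d'\in D_1,\ \forall i).$$

Hence the sequence $Z_k$ is bounded. Any limit point $Z$ satisfies (2)–(4) with $C$ in place of $C_k$.

Since $s(C,d,x)=0$, (6) gives $Zd=0$. The points and rays of Lemma 4.1 therefore lie in $G$. If $0<x_i<1$, then $\|Ze_i\|=x_i(1-x_i)\|y^1-y^0\|$. If $x_i\in\{0,1\}$, then $Ze_i=0$ because $G$ is bounded. Thus

$$\|Ze_i\|\le L\,x_i(1-x_i)\qquad(\forall i). \tag{9}$$

(iii) In Case I, (2) and (9) give

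$$p(x)\le\sum_i\|Qe_i\|\,\|Ze_i\|\le L/4\le\epsilon.$$

In Case III, let $i\in I$. By (2) and (9), $x_i(1-x_i)=Z_{ii}\le Lx_i(1-x_i)$. As $L<1$, we get $x_i\in\{0,1\}$ and $Ze_i=0$. Hence $Q\bullet Z=0$ for every $p\in\mathcal P_F$, and $x\in F$.

(iv) In Case II, define a symmetric bilinear form on affine functions by

$$\langle f,g\rangle=f(x)g(x)+\nabla f^TZ\nabla g.$$

By Farkas' lemma, every affine function that is nonnegative on $G$ is a nonnegative combination of $1$, the functions $s(C,d',\cdot)$ with $d'\in D_1$, and $-s(C,d,\cdot)$. The last function pairs to zero with everything, because $s(C,d,x)=0$ and $Zd=0$. The others pair nonnegatively by (3) and (4), because $D_1\subseteq D_0$.

For unit vectors $u$ and $v$, the functions $f(y)=L+u^T(y-x)$ and $g(y)=L-v^T(y-x)$ are nonnegative on $G$. Hence $u^TZv\le L^2$. It follows that $\|Ze_i\|\le L^2$ for all $i$, and $p(x)\le L^2\le\epsilon$. ∎

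## 6 Proof of Theorem 3.3.

We construct a polytope $K$ that is contained in every iterate and reaches too far in the direction $c$. We make no attempt to optimize the constants.

(i) *The polytope.* Take $\epsilon_0=10^{-9}$, $n_0=4\cdot10^7$ and $m=n-2$. Define

$$(\sigma,r)=\begin{cases}(24\epsilon,\ 24\epsilon)&\text{in Case I},\\(24\epsilon,\ \sqrt{24\epsilon})&\text{in Case II},\\(1,\ 1)&\text{in Case III}.\end{cases}$$

In all cases $\sigma\le r\le1$, $r\le24\ell$ and $6000r\le\sqrt m$. Let $S$, $o$ and $R$ be as in Lemma 4.3. Property (i) of that lemma gives

$$\sum_{i=1}^ma_i(1-a_i)=m/4-\|a-o\|^2\ge m/8\qquad(\forall a\in S). \tag{10}$$

Write $x=(z,x_{n-1},x_n)$ with $z\in R^m$. Put $t(x)=(x_{n-1}+x_n)/2$ and $c=(e_{n-1}+e_n)/\sqrt2$, so that $c^Tx=\sqrt2\,t(x)$. Let

$$\beta=\min\{96\epsilon/m,\ 2\varphi/\sqrt m\},\qquad g(z)=\tfrac12+3\epsilon-\beta\|z-o\|^2.$$

For $a\in S$, the tangent to $g$ at $a$ is the affine function $g_a(z)=g(z)+\beta\|z-a\|^2$. Since $\beta m\le96\epsilon$, it takes values in $[0,1]$ on $[0,1]^m$. Define

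$$T_a(z)=(z,g_a(z),g_a(z)),\qquad U=\{x\in[0,1]^n:t(x)\le\tfrac12\},$$

and let $K$ be the convex hull of $U$ and the points $T_a(a)$, $a\in S$. Then $K\subseteq[0,1]^n$, and $o\in S$ gives

$$\alpha(K,c)=\sqrt2\,(\tfrac12+3\epsilon). \tag{11}$$

(ii) *The problem.* In Cases I and II, let $C_0=[0,1]^n$, and let $\mathcal P_F$ consist of the functions

$$p_b(x)=t(x)-\tfrac12-\tfrac1m\|z-b\|^2.$$

Here $b$ runs over a finite set that comes within distance $\sqrt{m\epsilon}$ of every point of $[0,1]^m$. The problem is normalized, $U\subseteq F$, and $\zeta^*(\epsilon)\le\sqrt2(\frac12+2\epsilon)$.

In Case III, let $C_0=K$ and $\mathcal P_F=\{\pm x_i(1-x_i):i\le m\}$. A point of $K$ whose part $z$ is a 0-1 vector is a convex combination of generating points with the same $z$. By (10), none of these is a point $T_a(a)$. Hence the convex hull of $F$ is $U$, and $\zeta^*(0)=\sqrt2/2$.

In every case, (11) exceeds $\zeta^*(\psi)+\epsilon$. It suffices to find a net for which $K\subseteq C_k$ for all $k$.

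(iii) *The certificates.* Let $J_a$ be the linear part of $T_a$, and put

$$Z_a=\sigma\,J_a\,\mathrm{Diag}\big(a_i(1-a_i)\big)\,J_a^T.$$

This matrix is positive semidefinite, and the pair $(T_a(a),Z_a)$ satisfies (2). In Cases I and II the left side of (2) is at most $3\epsilon-\sigma/8=0$, by (10). In Case III we have $(Z_a)_{ii}=a_i(1-a_i)$ for $i\le m$.

Let $\mathcal A$ be the cone of affine functions on $R^m$ that are nonnegative on $[0,1]^m$. It is generated by the functions $z_i$ and $1-z_i$. Let $\mathcal B_a$ be the cone of affine functions that are nonnegative on the ball of radius $r$ about $a$. Its members are those with $r\|\nabla f\|\le f(a)$. Put

$$\langle f,f'\rangle_a=f(a)f'(a)+\sigma\sum_ia_i(1-a_i)\,\partial_if\,\partial_if'.$$

This form has three positivity properties.

- It is nonnegative on $\mathcal A\times\mathcal A$. Among generators, only the pair $(z_i,1-z_i)$ has a negative second term, and its value is $(1-\sigma)a_i(1-a_i)\ge0$.
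- It is nonnegative on $\mathcal A\times\mathcal B_a$. For $f\in\mathcal B_a$ we have $\langle z_i,f\rangle_a\ge a_i(f(a)-\sigma\|\nabla f\|)\ge0$, since $\sigma\le r$. The generator $1-z_i$ is treated in the same way.
- In Cases II and III it is nonnegative on $\mathcal B_a\times\mathcal B_a$. Indeed, $\langle f,f'\rangle_a\ge f(a)f'(a)\big(1-\sigma/(4r^2)\big)$, and $\sigma=r^2$.

For a vector $w$, put $f_{w,a}(z)=\alpha(K,w)-w^TT_a(z)$. Call $w$ *admissible* if $f_{w,a}\in\mathcal A+\mathcal B_a$ for all $a\in S$. This property is preserved by positive scaling. For $d\in D_I$ we have $f_{d,a}\in\mathcal A$, because $\alpha(K,e_i)=1$, $\alpha(K,-e_i)=0$, and $T_a$ maps $[0,1]^m$ into $[0,1]^n$.

Suppose that every vector of $D_1$ is admissible and that $K\subseteq C_k$. Then $s(C_k,d,T_a(\cdot))$ is the sum of $f_{d,a}$ and a nonnegative constant, so it belongs to the same cone. At $(T_a(a),Z_a)$, the left side of (4) is the form $\langle\cdot,\cdot\rangle_a$ applied to two such functions. The three properties therefore give (4), and (3) is clear.

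Thus $T_a(a)\in C_{k+1}$ for all $a\in S$. Also $U\subseteq C_{k+1}$, since $U$ lies in the convex hull of $F$. By induction, $K\subseteq C_k$ for all $k$.

(iv) *The net.* Let $w=(u,w_{n-1},w_n)\in\Gamma(c,\varphi)$, and put $\omega=w_{n-1}+w_n\le\sqrt2$. Then $w^TT_a(z)=u^Tz+\omega g_a(z)$.

If $\omega\le0$, then $f_{w,a}\in\mathcal A$, because $(z,0,0)\in K$ and $g_a(z)\ge0$ for $z\in[0,1]^m$. So $w$ is admissible.

Let $\omega>0$, and let $z^*$ be the projection of $o+u/(2\beta\omega)$ onto $[0,1]^m$. Then

$$u=2\beta\omega(z^*-o)+\nu,$$

where $\nu$ belongs to the normal cone of the cube at $z^*$. Expanding the squares gives

$$f_{w,a}(z)=\big[\alpha(K,w)-u^Tz^*-\omega g(z^*)\big]+\nu^T(z^*-z)+\beta\omega\big(\|z-z^*\|^2-\|z-a\|^2\big). \tag{12}$$

The middle term belongs to $\mathcal A$. We distinguish three possibilities.

*First, suppose that $z^*\in S$.* The bracket in (12) is nonnegative, and the last term belongs to $\mathcal B_a$ by Lemma 4.3(ii). So $w$ is admissible. This argument does not use $w\in\Gamma(c,\varphi)$. It shows in particular that $c$ is admissible.

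*Second, suppose that $\|z^*-o\|>\sqrt m/4$.* Then $\beta=96\epsilon/m$. Otherwise we would have $\beta=2\varphi/\sqrt m$ and $\varphi<48\epsilon<\pi/4$. This would give $\|u\|\le\varphi$ and $\omega\ge1$, and hence $\|z^*-o\|\le\|u\|/(2\beta\omega)\le\sqrt m/4$.

Consequently $g(z^*)<\frac12-3\epsilon\le\frac12-\beta r^2$. Since $(z^*,\frac12,\frac12)\in K$, the bracket in (12) is at least $\beta\omega r^2$. Its sum with the last term belongs to $\mathcal B_a$, and $w$ is admissible.

*Third, suppose that $\|z^*-o\|\le\sqrt m/4$.* Choose $a'\in S$ for $z^*$ by Lemma 4.3(iii). Since $a'$ lies in the smallest face containing $z^*$, the vector $\nu$ is also normal to the cube at $a'$. Therefore

$$w'=\big(2\beta\omega(a'-o)+\nu,\ w_{n-1},\ w_n\big)$$

falls under the first possibility and is admissible. Moreover $\|w'-w\|\le4\sqrt2\,\beta R<1$. The angle between $w$ and $w'$ is thus at most $\arcsin(4\sqrt2\,\beta R)\le10\beta R$.

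Now take a finite $\beta R$-net of $\Gamma(c,\varphi)$ inside that cap. Replace each member by an admissible unit vector within angle $10\beta R$, and add $c$. The result is an admissible $\theta$-net with $\theta=11\beta R=6600\beta r$. Since $r\le24\ell$ and $m\ge n/3$, this $\theta$ satisfies the stated bound with an absolute constant $M$. ∎

## 7 The Critical Mesh of the Lovász–Schrijver Procedures.

### 7.1 Below the Threshold.

Proof of Theorem 3.5(i): Let $o$ be the center of $[0,1]^n$. Whenever $C_k\ne\emptyset$, put

$$h_k(d)=\alpha(C_k,d)-d^To,\qquad\rho_k=\max\{\|y-o\|:y\in P(C_k)\}.$$

For each $y\in P(C_k)$, some $d\in D_1$ satisfies $\|y-o\|\cos\theta\le d^T(y-o)\le\sqrt n/2$. Since $\tan^2\theta<1/(n-1)\le1$, the polyhedra $P(C_k)$ are bounded and $\rho_k^2\le n/2$. They are also nested.

Assume $C_1\ne\emptyset$. If $C_1$ contained a 0-1 point, then Lemma 4.1 and the boundedness of $P(C_0)$ would force its certificate to vanish. The point would then belong to $F$ by (2). Hence $0<\lambda\le1/2$, and every point of $C_1$ has a coordinate in $[\lambda,1-\lambda]$.

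We claim that

$$j<j',\quad C_{j'}\ne\emptyset,\quad\rho_j^2-\rho_{j'}^2\le\frac\eta8\qquad\Longrightarrow\qquad j'-j\le\frac5{\lambda\eta}. \tag{13}$$

Take a point of $P(C_{j'})$ farthest from $o$. The net property gives $d\in D_1$ with $h\equiv h_{j'}(d)\ge\rho_{j'}\cos\theta\ge0$. Consequently

$$\rho_j^2-h^2\le h^2\tan^2\theta+\eta/8. \tag{14}$$

Fix $k$ with $j\le k<j'$, and put $\Delta_k=h_k(d)-h_{k+1}(d)$. Let $x$ maximize $d^Tx$ over $C_{k+1}$, and let $Z$ be a certificate for $x$. Choose $i$ with $\lambda\le x_i\le1-\lambda$.

By (2), $Z_{ii}=x_i(1-x_i)$. The points $y^0,y^1\in P(C_k)$ in (7) therefore have $y^0_i=0$ and $y^1_i=1$. Their slacks in the direction $d$ are nonnegative and satisfy

$$(1-x_i)\,s(C_k,d,y^0)+x_i\,s(C_k,d,y^1)=\Delta_k.$$

Hence $d^T(y^b-o)\ge h-\Delta_k/\lambda$ for $b=0,1$. Using $\|y^b-o\|\le\rho_j$ and (14), we obtain

$$\|y^b-o-hd\|^2\le h^2\tan^2\theta+\eta/8+2h\Delta_k/\lambda. \tag{15}$$

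For one value of $b$, the $i$th coordinate of $y^b-o-hd$ has absolute value $\mu\equiv\frac12+h|d_i|$.

We show that $h\le\mu\sqrt{n-1}$. This is clear if $h\le\frac12\sqrt{n-1}$. Otherwise $h>\frac12$, and

$$h\le\tfrac12\|d\|_1\le\tfrac12\sqrt{n-1}+\tfrac12|d_i|\le\tfrac12\sqrt{n-1}+h|d_i|\le\mu\sqrt{n-1}.$$

Thus $h^2\tan^2\theta\le(1-\eta)\mu^2$. Now (15) gives

$$\eta/4\le\eta\mu^2\le\eta/8+2h\Delta_k/\lambda,$$

that is, $2h\Delta_k\ge\lambda\eta/8$.

We sum over $k$, and use $h\le h_j(d)\le\rho_j$, $h\le\sqrt n/2$ and (14):

$$(j'-j)\frac{\lambda\eta}8\le2h\big(h_j(d)-h\big)\le\rho_j^2-h^2\le\frac n{4(n-1)}+\frac18\le\frac58.$$

This proves (13).

Put $N=\lfloor6/(\lambda\eta)\rfloor$, which exceeds $5/(\lambda\eta)$. As long as the iterates are nonempty, $\rho_k^2$ decreases by more than $\eta/8$ in every $N$ iterations. Since $\rho_0^2\le n/2$, the iterate with index $\lceil4n/\eta\rceil N$ is empty. This index is at most $27n/(\lambda\eta^2)$. ∎

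### 7.2 At the Threshold.

Proof of Theorem 3.5(ii): Let $C_0$ be the convex hull of the midpoints of the edges of the cube, and let $\mathcal P_F=\{\pm x_i(1-x_i):1\le i\le n\}$. Then $F=\emptyset$.

Let $E$ be the set of unit vectors with at least one zero coordinate. It contains $D_I$. Every $d\in E$ is maximized over the cube along a whole edge, so $\alpha(C_0,d)=\alpha([0,1]^n,d)$.

Suppose that $D_0,D_1\subseteq E$. Let $x$ be the midpoint of an edge parallel to $e_i$, and take $Z=\frac14e_ie_i^T$. Then (2) and (3) hold for $k=0$. The left side of (4) is the average of $s(C_0,d,v)\,s(C_0,d',v)$ over the two endpoints $v$ of the edge, so it is nonnegative. Hence $C_1=C_0$, and all later iterates equal $C_0$ as well.

It remains to find a finite $\theta_n$-net of $\overline D$ inside $E$. By compactness, it suffices to cover a neighborhood of each $w\in\overline D$ with finitely many vectors of $E$.

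If some $|w_i|$ is less than $1/\sqrt n$, set that coordinate to zero and normalize. The resulting vector is at angle less than $\theta_n$ from $w$, so it covers a neighborhood.

Otherwise we may assume, after changing signs, that $w=\mathbf 1/\sqrt n$. The vectors $d^i=(\mathbf 1-e_i)/\sqrt{n-1}$ belong to $E$, are linearly independent, and satisfy $w^Td^i=\cos\theta_n$. The interior of their cone contains $w$. So every unit vector $v$ near $w$ can be written as $v=\sum_i\mu_id^i$ with $\mu_i\ge0$. Then

$$1\ge v^Tw=\cos\theta_n\sum_i\mu_i,\qquad 1=\sum_i\mu_i\,v^Td^i.$$

It follows that $v^Td^i\ge\cos\theta_n$ for some $i$. ∎

Proof of Corollary 3.6: The first assertion is Case III of Theorem 3.2 with $\epsilon$ large. For the second, every $w\in\Gamma(e_n,\varphi)$ has a coordinate $i<n$ with $|w_i|\le\sin\varphi/\sqrt{n-1}$. By compactness, $E$ contains a finite $\theta$-net of this cap whenever $\sin\theta>\sin\varphi/\sqrt{n-1}$. The example above then applies. ∎

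## 8 Concluding Discussions.

(A) Corollary 3.4 measures what localization saves. For $\theta\le\varphi/2$, standard volume estimates show that a smallest $\theta$-net of $\Gamma(c,\varphi)$ has $(\Theta(\varphi/\theta))^{n-1}$ elements. On the whole sphere, the guaranteed mesh thus calls for $(\Theta(n/(\epsilon\ell)))^{n-1}$ directions. With $\varphi=\epsilon/\sqrt n$, it calls for $(\Theta(\sqrt n/\ell))^{n-1}$. A smaller cap changes at most the constant in the base. For mixed 0-1 problems, the localized count does not depend on $\epsilon$.

(B) Like the theorems of [11], our results concern arbitrary nets. A specially chosen direction set can be much smaller. For example, let $D_1=D_I\cup\{d\}$ with $d$ proportional to $(2^{-1},\dots,2^{-n})$, and consider a 0-1 problem.

Suppose that $C=\bigcap_kC_k$ is nonempty, and let $x$ maximize $d^Tx$ over $C$. As in Section 5, $x$ has a limiting certificate $Z$ with $Zd=0$, and $Ze_j=0$ whenever $x_j\in\{0,1\}$. If $i$ were the first fractional coordinate of $x$, the points (7) would lie in the cube, agree before coordinate $i$, and differ by one in coordinate $i$. This contradicts $d^Ty^0=d^Ty^1$. So $x$ is a 0-1 point, $Z=0$, and $x\in F$.

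This set therefore detects infeasibility, at the price of exponentially unbalanced coefficients. The idea is that of the lexicographic refutations in [5].

(C) The problems in Section 6 depend on $\epsilon$ and $\varphi$, and their descriptions are large. Theorem 3.3 does not exclude better rates for one fixed problem, or for problems with few constraints. Its examples in Case III also use two continuous variables, so they do not settle the optimal dependence on $\epsilon$ for pure 0-1 problems. We leave these questions open.
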